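\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathrm{av}}}
\newcommand{\Cs}{C_{\mathcal{A},\mathrm{s}}}
\newcommand{\Cn}{C_{\mathcal{A},\mathrm{n}}}

\allowdisplaybreaks

\title{\bf A Short Convergence Proof for Distributed SGD\\ with Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the convergence theorem of Tang, Ramanathan, Zhang and Li for distributed stochastic gradient descent (SGD) with compressed sensing. We give a short proof in which one triangle inequality bounds the accumulated compression error, and one descent inequality covers convex and nonconvex objectives together. For a noiseless channel this yields the full theorem, with improved constants and for every horizon $T\geq 144$. For a noisy channel the theorem is false as stated, and we give explicit counterexamples. The same proof supplies the correction: centered channel noise adds to the variance of the stochastic gradient, while arbitrary channel noise leaves an error floor.
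\end{abstract}

\section{Introduction}\label{sec:intro}

When many devices train a large model together, sending gradients to the server can cost more than computing them. Compression lowers this cost but biases the updates. The usual remedy is error feedback, which stores what compression has lost and adds it to the next update. Tang, Ramanathan, Zhang and Li~\cite{tang} combine error feedback with compressed sensing. Their main result, \cite[Theorem~1]{tang}, asserts $O(1/\sqrt{T})$ convergence for smooth objectives, convex or not, even when the uploaded data are corrupted by noise.

The analyses of error feedback relevant here fall into two categories. The first follows a virtual iterate that performs uncompressed steps, in the spirit of perturbed iterate analysis~\cite{mania}; see~\cite{stich18,karimireddy,stich20}. The closest to our work are the framework of Stich and Karimireddy~\cite{stich20} and the proof in~\cite{tang}, both of which allow unbounded gradients. Each has three parts: a recursion for the squared error obtained from a weighted Young inequality, a descent estimate for convex objectives, and another descent estimate for nonconvex objectives.

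The second category designs Lyapunov functions in order to find exact worst-case rates~\cite{thomsen25,thomsen26}. Such precision is not needed for the bounds considered here.

There is also a gap in the proof in~\cite{tang}. The channel noise appears in the error recursion of \cite[Lemma~1]{tang}, but is left out when the virtual iterate is updated in \cite[Appendix~B]{tang}. The omitted term changes the conclusion.

\vspace{8pt}
\noindent\textbf{Our Contributions.} We keep the virtual iterate, but measure whole trajectories in a mean-square norm taken over time and randomness together. The error bound then becomes a triangle inequality, with no recursion to square or unroll and no weights to tune. Next, we apply the descent inequality once, to any smooth function $V\geq0$ with $\langle\nabla V,\nabla f\rangle\geq\|\nabla f\|_2^2$. The convex and nonconvex bounds are two choices of $V$. The outcome is as follows.
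\begin{enumerate}
\item Without channel noise, both bounds of \cite[Theorem~1]{tang} hold, and ``sufficiently large $T$'' can be replaced by $T\geq144$ (Theorem~\ref{thm:main}).
\item Under the noise assumption of~\cite{tang}, both bounds are false, so the literal statement has no proof (Proposition~\ref{prop:biased}). The gradient bound fails even for independent Gaussian noise (Proposition~\ref{prop:centered}).
\item For centered noise, both bounds hold once the missing variance term is added (Theorem~\ref{thm:main}). For arbitrary noise, they hold up to terms that vanish with the noise level (Theorem~\ref{thm:general}).
\end{enumerate}

Both of our devices have precedents. Closing a feedback loop in a signal norm is the small-gain argument of Zames~\cite{zames}, and unsquared error recursions with uniformly bounded inputs appear in~\cite{bystrov,moayedikia}. The condition on $V$ comes from stochastic approximation; see \cite[Assumptions A1 and A3]{karimi} and~\cite{dieuleveut}. Our simplification consists in combining them. We also note that Zhang, Li and Dedeoglu~\cite{zhang} retain the channel error in the virtual iterate of a different algorithm, and observe that its bias leads to convergence to a neighborhood.

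\vspace{8pt}
\noindent\textbf{Notations:} We write $x^{[K]}$ for the vector obtained from $x$ by zeroing all but $K$ entries of largest magnitude, and $b_1,\ldots,b_d$ for the standard basis of $\R^d$. For square-integrable random sequences $a=(a(t))_{t=1}^T$ and $a'=(a'(t))_{t=1}^T$, let
\[
\ip{a}{a'}\coloneqq\frac1T\sum_{t=1}^T\E\,\langle a(t),a'(t)\rangle,
\qquad
\rms{a}\coloneqq\ip{a}{a}^{1/2}.
\]
This is an $L^2$ inner product, so the triangle and Cauchy--Schwarz inequalities apply. Inside these brackets, $\nabla f(x)$ stands for the sequence $(\nabla f(x(t)))_{t=1}^T$, and similarly for other expressions.

\section{Problem Setup}

A server and $n$ devices seek to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\R^d$, where $f^\ast\coloneqq\inf f>-\infty$. In round $t$, device $i$ draws a fresh unbiased estimate $g_i(t)$ of $\nabla f_i(x(t))$. Let $g(t)=\frac1n\sum_i g_i(t)$, and let $\mathcal{F}_t$ denote the history before these draws. Then
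\begin{equation}\label{eq:unbiased}
\E[g(t)\mid\mathcal{F}_t]=\nabla f(x(t)).
\end{equation}
Device $i$ uploads only $\Phi g_i(t)$, where $\Phi\in\R^{Q\times d}$ is a fixed matrix with $Q<d$. The server observes $\Phi g(t)+w(t)$, where $w(t)$ is the channel noise. We call the noise \emph{centered} if $\E[w(t)\mid\mathcal{F}_t,g(t)]=0$ for all $t$. This includes the noiseless channel $w(t)=0$.

\section{Algorithm}

Given a step size $\eta>0$, a deterministic point $x(1)$ and $\varepsilon(1)=0$, the algorithm of~\cite{tang} computes
\begin{equation}\label{eq:alg}
\begin{aligned}
z(t)&=\eta\big(\Phi g(t)+w(t)\big)+\varepsilon(t),
&\qquad \Delta(t)&=\mathcal{A}(z(t);\Phi),\\
x(t+1)&=x(t)-\Delta(t),
&\qquad \varepsilon(t+1)&=z(t)-\Phi\Delta(t).
\end{aligned}
\end{equation}
Here $\mathcal{A}$ is a sparse recovery algorithm and $\varepsilon(t)$ is the error stored at the server.

\subsection{Preliminaries on Compressed Sensing}

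\noindent\textbf{The sensing matrix.} The matrix $\Phi$ consists of $Q$ distinct rows of an orthogonal matrix, scaled by $\sqrt{d/Q}$, so that $\Phi\Phi^\top=(d/Q)I$. The vector $u(t)\coloneqq(Q/d)\Phi^\top w(t)$ therefore satisfies\footnote{Theorems~\ref{thm:main} and~\ref{thm:general} use the form of $\Phi$ only through~\eqref{eq:u}. If rows are repeated, then $\Phi u(t)=w(t)$ is exactly the condition under which the sequences in \cite[Lemma~1]{tang} exist, so no generality is lost.}
\begin{equation}\label{eq:u}
\Phi u(t)=w(t),
\qquad
\|u(t)\|_2^2=\frac Qd\langle w(t),\Phi u(t)\rangle=\frac Qd\|w(t)\|_2^2 .
\end{equation}

\vspace{4pt}
\noindent\textbf{The recovery algorithm.} We allow any $\mathcal{A}$ for which there are an integer $1\leq K\leq d$ and constants $\Cs,\Cn>0$ such that
\begin{equation}\label{eq:recovery}
\|\mathcal{A}(\Phi x+w;\Phi)-x\|_2
\leq(\Cs+1)\big\|x-x^{[K]}\big\|_2
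+\frac{\Cs}{\sqrt K}\big\|x-x^{[K]}\big\|_1+\Cn\|w\|_2
\end{equation}
for all $x\in\R^d$ and $w\in\R^Q$. In~\cite{tang}, $\mathcal{A}$ is fast iterative hard thresholding and $\Phi$ has the $(4K,\delta)$-restricted isometry property (RIP) with $\delta$ small, meaning that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\leq\delta\|x\|_2^2$ for all $4K$-sparse $x$. In that setting \eqref{eq:recovery} holds with constants depending on $\delta$; this is Wei's guarantee \cite[Corollary~I.3]{wei}, in the form quoted in~\cite{tang}. It concerns a single reconstruction, and it defines the constants that appear in the theorem.

\vspace{8pt}
\noindent\textbf{Sparsity.} As in~\cite{tang}, sparsity is measured by $\operatorname{sp}(x)\coloneqq\|x\|_1^2/(d\|x\|_2^2)$, which lies in $[1/d,1]$ for $x\neq0$. We set $\operatorname{sp}(0)=0$.

\subsection{Details of the Error Feedback}

Following~\cite{tang}, define $e(1)=0$ and
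\begin{equation}\label{eq:ef}
p(t)=\eta g(t)+e(t),
\qquad
e(t+1)=p(t)-\Delta(t)+\eta u(t).
\end{equation}
If $\varepsilon(t)=\Phi e(t)$, then $z(t)=\Phi p(t)+\eta w(t)$, and \eqref{eq:u} gives $\varepsilon(t+1)=\Phi e(t+1)$. By induction,
\begin{equation}\label{eq:delta}
\Delta(t)=\mathcal{A}(\Phi p(t)+\eta w(t);\Phi)\qquad\text{for all }t.
\end{equation}
Subtracting \eqref{eq:ef} from the update of $x(t)$ shows that the virtual iterate $\tilde x(t)\coloneqq x(t)-e(t)$ obeys
\begin{equation}\label{eq:virtual}
\tilde x(t+1)=\tilde x(t)-\eta\big(g(t)+u(t)\big),
\qquad \tilde x(1)=x(1).
\end{equation}
The term $u(t)$ in \eqref{eq:virtual} is the one missing from \cite[Appendix~B]{tang}.

\subsection{Theoretical Analysis}

We work under the hypotheses of \cite[Theorem~1]{tang}, which we list for reference.

\begin{assumption}\label{as:smooth}
The objective $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.
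\end{assumption}

\begin{assumption}\label{as:var}
For every $t$, $\E\|g(t)-\nabla f(x(t))\|_2^2\leq G^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
For every $t$, $\E\|w(t)\|_2^2\leq\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:sparse}
There is $\gamma\in(0,1)$ such that, almost surely and for every $t$,
\[
\operatorname{sp}(p(t))\leq\theta\coloneqq\gamma\cdot\frac{2K/d}{[1+\Cs(3-2K/d)]^2}.
\]
\end{assumption}

Let $\bar x\coloneqq\frac1T\sum_{t=1}^Tx(t)$, and abbreviate
\[
s\coloneqq\sqrt{Q/d}\;\sigma,
\qquad
c\coloneqq\Cn+\sqrt{Q/d},
\qquad
D\coloneqq\frac{\gamma(1+\gamma)}{(1-\gamma)^2}G^2+\frac{2c^2\sigma^2}{1-\gamma}.
\]
In this notation, \cite[Theorem~1]{tang} claims that for $\eta=1/(L\sqrt T)$ and large $T$,
\begin{align}
\frac1T\sum_{t=1}^T\E\|\nabla f(x(t))\|_2^2
&\leq\frac{6L(f(x(1))-f^\ast)+3G^2}{2\sqrt T}+\frac{3D}{T},
\label{eq:claim1}\\
\E[f(\bar x)-f^\ast]
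&\leq\frac{L\|x(1)-x^\ast\|_2^2+G^2/L}{\sqrt T}+\frac{6D}{LT},
\label{eq:claim2}
\end{align}
the second bound being for convex $f$ with a minimizer $x^\ast$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let \eqref{eq:recovery} and Assumptions~\ref{as:smooth}--\ref{as:sparse} hold, and let the channel noise be centered. If $T\geq144$ and $\eta=1/(L\sqrt T)$, then
\begin{equation}\label{eq:main1}
\frac1T\sum_{t=1}^T\E\|\nabla f(x(t))\|_2^2
\leq\frac{2L(f(x(1))-f^\ast)+G^2+s^2}{\sqrt T}+\frac{3D}{T}.
\end{equation}
If $f$ is also convex with a minimizer $x^\ast$, then
\begin{equation}\label{eq:main2}
\E[f(\bar x)-f^\ast]
\leq\frac{L\|x(1)-x^\ast\|_2^2+(G^2+s^2)/L}{\sqrt T}+\frac{3D}{LT}.
\end{equation}
\end{theorem}

Appendices~\ref{app:aux} and~\ref{app:main} contain the complete proof. When $\sigma=0$, the bounds \eqref{eq:main1}--\eqref{eq:main2} imply \eqref{eq:claim1}--\eqref{eq:claim2} term by term. The threshold on $T$ is absolute, whereas the one used in~\cite{tang} grows like $(1-\gamma)^{-2}$.

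Without centering, two cross terms in the proof no longer vanish. Estimating them, as we do in Appendix~\ref{app:general}, gives a result under the original hypotheses alone.

\begin{theorem}\label{thm:general}
Drop the centering hypothesis from Theorem~\ref{thm:main}. Let $R_1$ and $R_2$ be the right-hand sides of \eqref{eq:main1} and \eqref{eq:main2} with the term $s^2$ deleted. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x(t))\|_2^2\leq\big(\sqrt{R_1}+4s\big)^2,
\]
and in the convex case $\E[f(\bar x)-f^\ast]\leq\big(\sqrt{R_2}+s/\sqrt L\big)^2+3s\rms{x-x^\ast}$.
\end{theorem}

Note that for $s>0$ the last term depends on the trajectory.

\begin{remark}\label{rem:ideal}
The calculation in \cite[Appendix~B]{tang} is valid for the recursion \eqref{eq:ef}--\eqref{eq:delta} with $u(t)$ replaced by $0$, in which noise disturbs each reconstruction but never enters the stored error. For that recursion our proof also gives \eqref{eq:claim1}--\eqref{eq:claim2} for arbitrary noise, since both the centering hypothesis and the term $s^2$ enter only through $u(t)$. However, that recursion is not the algorithm \eqref{eq:alg}: to run it, the server would have to know $w(t)$.
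\end{remark}

\section{Counterexamples}\label{sec:examples}

We now show that neither the centering hypothesis in Theorem~\ref{thm:main} nor the term $s^2$ in \eqref{eq:main1} can be removed. Both test cases have $n=1$ and $L=1$. We use two facts: \eqref{eq:recovery} forces $\mathcal{A}(\Phi x;\Phi)=x$ for every $K$-sparse $x$, and $P\coloneqq(Q/d)\Phi^\top\Phi$ is the orthogonal projection onto the row space of $\Phi$.

The parameters required below exist. Let $d$ be a power of two, and let $\Phi_0$ be the orthogonal Walsh--Hadamard matrix with its constant row deleted, scaled by $\sqrt{d/(d-1)}$. Then
\[
\|\Phi_0x\|_2^2=\frac d{d-1}\Big(\|x\|_2^2-\frac1d\big(\textstyle\sum_jx_j\big)^2\Big),
\]
so $\Phi_0$ has the $(4K,4K/d)$-RIP. Fix $\gamma$ and a small $\delta$, choose $K\geq(1+3\Cs)^2/\gamma$, and then choose $d\geq4K/\delta$. With these choices \eqref{eq:recovery} holds, $K\geq2$, and $\theta\geq2/d$.

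\subsection{Test Case with Biased Noise}

The first example works for every admissible sensing matrix, whatever its compression rate. Its hypothesis $\theta>1/d$ excludes only the case in which Assumption~\ref{as:sparse} allows $p(t)$ at most one nonzero entry.

\begin{proposition}\label{prop:biased}
Suppose that $\Phi\Phi^\top=(d/Q)I$, that \eqref{eq:recovery} holds with $K\geq2$, and that $\theta>1/d$. There are a convex quadratic $f$, an initial point, a gradient oracle and a bounded noise sequence such that, for every $\eta$ and $T$, Assumptions~\ref{as:smooth}--\ref{as:sparse} hold and
\[
\|\nabla f(x(t))\|_2=1\quad\text{for all }t,
\qquad f(\bar x)-f^\ast=\tfrac12 .
\]
In particular, \eqref{eq:claim1} and \eqref{eq:claim2} both fail for all large $T$.
\end{proposition}

\begin{proof}
Exact recovery implies $\Phi b_d\neq0$, so the row space of $\Phi$ contains a vector $v$ with $v_d=1$. Let $j(t)$ run cyclically through $1,\ldots,d-1$, and put
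\[
a(t)=-b_d-(d-1)\,v_{j(t)}\,b_{j(t)},
\qquad w(t)=\Phi a(t).
\]
Take $f(x)=x_d^2/2$, $x(1)=b_d$ and $g(t)=\nabla f(x(t))+G\xi(t)b_1$, where the $\xi(t)$ are independent uniform signs. Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $\sigma=\max_t\|w(t)\|_2$.

Suppose that $x_d(t)=1$ and $\varepsilon(t)=0$, as is the case for $t=1$. Then $g(t)+a(t)$ is $2$-sparse and its last entry is zero. Hence $\Delta(t)=\eta(g(t)+a(t))$, which gives $x_d(t+1)=1$ and $\varepsilon(t+1)=0$. The two displayed equalities follow by induction.

It remains to check Assumption~\ref{as:sparse}. Since $u(t)=Pa(t)$, \eqref{eq:ef} reads $e(t+1)=e(t)-\eta(I-P)a(t)$. Over one cycle the vectors $a(t)$ sum to $-(d-1)v$, and $(I-P)v=0$. Thus $e(t)/\eta$ is a periodic sequence that depends on neither $\eta$ nor $G$. Consequently
\[
\frac{p(t)}{\eta G}=\xi(t)b_1+\frac{b_d+e(t)/\eta}{G}
\]
is within $O(1/G)$ of $\pm b_1$, uniformly in $t$ and $\eta$. The function $\operatorname{sp}$ is scale invariant and continuous at $\pm b_1$, where it equals $1/d<\theta$. Any sufficiently large fixed $G$ therefore works.
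\end{proof}

\subsection{Test Case with Centered Noise}

\begin{proposition}\label{prop:centered}
Let $\Phi=\Phi_0$, with parameters chosen as above, and let $G,\sigma>0$. There is an instance with i.i.d.\ centered Gaussian channel noise and $f(x(1))=f^\ast$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:sparse} and, for $\eta=1/\sqrt T$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x(t))\|_2^2=(1+o(1))\,\frac{G^2+s^2}{2\sqrt T}
\qquad\text{as }T\to\infty.
\]
In particular, \eqref{eq:claim1} fails for all large $T$ if $s^2>2G^2$.
\end{proposition}

\begin{proof}
The unit vector $v=(b_1-b_2)/\sqrt2$ is $2$-sparse and satisfies $Pv=v$. Take $f(x)=\|x\|_2^2/2$, $x(1)=0$, $g(t)=x(t)+G\xi(t)v$ and $w(t)=s\zeta(t)\Phi v$, where all $\xi(t)$ and $\zeta(t)$ are independent standard normal variables. Then $\E\|w(t)\|_2^2=\sigma^2$ and $u(t)=s\zeta(t)v$. By exact recovery and induction, $e(t)=0$, $x(t)$ is a multiple of $v$, and
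\[
x(t+1)=(1-\eta)x(t)-\eta\big(G\xi(t)+s\zeta(t)\big)v .
\]
Hence $\operatorname{sp}(p(t))=2/d\leq\theta$ almost surely, and
\[
\E\|\nabla f(x(t))\|_2^2=\frac{\eta(G^2+s^2)}{2-\eta}\Big(1-(1-\eta)^{2(t-1)}\Big).
\]
The average of $(1-\eta)^{2(t-1)}$ over $t\leq T$ is at most $1/(\eta T)$, which tends to zero.
\end{proof}

\section{Conclusion}

We have reduced the convergence analysis of SGD with compressed sensing to one triangle inequality and one descent inequality. The argument also separates the two sources of error. Reconstruction error is fed back, and costs only $O(1/T)$. Channel noise cannot be told apart from the gradient, so error feedback does not remove it.

Assumption~\ref{as:sparse} remains a condition on the trajectory, as in~\cite{tang}. Deriving it from conditions on $f$ and the gradient oracle is a separate question that we have not addressed.

\appendix

\section{Auxiliary Results}\label{app:aux}

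Throughout the appendices, $\eta=1/(L\sqrt T)$ and
\[
\tau\coloneqq\eta L=\frac1{\sqrt T},
\qquad
\rho\coloneqq\sqrt{\gamma/2},
\qquad
N\coloneqq\rms{\nabla f(x)},
\qquad
B\coloneqq\frac{\rho G+c\sigma}{1-\rho}.
\]
The first lemma restates Assumption~\ref{as:sparse} as a contraction. This step is the same as \cite[Lemma~3]{tang}, and its $\ell_2$ tail estimate is due to~\cite{gilbert}. We include the full argument.

\begin{lemma}\label{lem:contraction}
Almost surely, $\|\Delta(t)-p(t)\|_2\leq\rho\|p(t)\|_2+\eta\Cn\|w(t)\|_2$ for every $t$.
\end{lemma}

\begin{proof}
Write $p=p(t)$ and $r=p-p^{[K]}$. Since $r$ holds the $d-K$ smallest entries of $p$,
\[
\|r\|_1\leq\Big(1-\frac Kd\Big)\|p\|_1,
\qquad
\|r\|_2^2\leq\|r\|_\infty\|r\|_1\leq\frac{\|p^{[K]}\|_1\|r\|_1}{K}\leq\frac{\|p\|_1^2}{4K}.
\]
Apply \eqref{eq:recovery} to \eqref{eq:delta}. The two terms involving $r$ add up to at most $[1+\Cs(3-2K/d)]\,\|p\|_1/(2\sqrt K)$, and Assumption~\ref{as:sparse} says exactly that this is at most $\rho\|p\|_2$.
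\end{proof}

\begin{lemma}\label{lem:memory}
We have $L\rms{e}\leq\tau\big(\tfrac52N+B\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:u}, \eqref{eq:ef} and Lemma~\ref{lem:contraction},
\[
\|e(t+1)\|_2\leq\rho\|e(t)\|_2+\eta\rho\|g(t)\|_2+\eta c\|w(t)\|_2 .
\]
Together with \eqref{eq:virtual} and Assumptions~\ref{as:smooth}--\ref{as:noise}, this shows inductively that $x(t)$, $g(t)$ and $e(t)$ are square integrable. Now take $\rms{\cdot}$ of both sides. The left side gives at least $\rms{e}$ because $e(1)=0$, and $\rms{g}\leq N+G$. Hence
\[
\rms{e}\leq\rho\rms{e}+\eta\rho(N+G)+\eta c\sigma .
\]
Solve for $\rms{e}$, and note that $\rho/(1-\rho)<5/2$ since $\rho<1/\sqrt2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $V:\R^d\to[0,\infty)$ be any $L$-smooth function such that
\begin{equation}\label{eq:V}
\langle\nabla V(y),\nabla f(y)\rangle\geq\|\nabla f(y)\|_2^2\qquad\text{for all }y\in\R^d,
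\end{equation}
and put $S\coloneqq\ip{\nabla V(x)}{\nabla f(x)}$, so that $N^2\leq S<\infty$. Apply the inequality $V(y-\eta h)\leq V(y)-\eta\langle\nabla V(y),h\rangle+\frac{L\eta^2}2\|h\|_2^2$ to each step of \eqref{eq:virtual}. Summing, taking expectations and dividing by $\eta T$ gives
\begin{equation}\label{eq:descent}
\ip{\nabla V(\tilde x)}{g+u}\leq\tau LV(x(1))+\frac\tau2\rms{g+u}^2 .
\end{equation}
By \eqref{eq:unbiased} and centering, the sequences $g-\nabla f(x)$ and $u$ are orthogonal to each other, to $\nabla f(x)$, and to $\nabla V(\tilde x)$. Therefore $\rms{g+u}^2\leq N^2+G^2+s^2$, and the left side of \eqref{eq:descent} equals
\[
\ip{\nabla V(\tilde x)}{\nabla f(x)}\geq S-L\rms{e}N .
\]
With Lemma~\ref{lem:memory}, we obtain
\begin{equation}\label{eq:absorb}
S\leq\frac\tau2\big(2LV(x(1))+G^2+s^2\big)+3\tau N^2+\tau BN .
\end{equation}
Since $\tau\leq1/12$, we have $3\tau N^2\leq S/4$. Also $\tau BN\leq N^2/4+\tau^2B^2\leq S/4+\tau^2B^2$. Thus
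\begin{equation}\label{eq:master}
S\leq\frac{2LV(x(1))+G^2+s^2}{\sqrt T}+\frac{2B^2}{T}.
\end{equation}
It remains to express the last term through the constant $D$ of~\cite{tang}, and to choose $V$.

\vspace{5pt}
\noindent\textbf{The constant:} We have $2B^2\leq3D$. Indeed, by Cauchy--Schwarz,
\[
(\rho G+c\sigma)^2
\leq\Big[\frac{(1-\gamma)^2}{2(1+\gamma)}+\frac{1-\gamma}2\Big]D
=\frac{1-\gamma}{1+\gamma}D
\leq\frac32(1-\rho)^2D,
\]
where the last step uses $3(1+\gamma)(1-\rho)^2-2(1-\gamma)=(1-3\rho+2\rho^2)^2+2\rho^4\geq0$.

\vspace{5pt}
\noindent\textbf{Nonconvex case:} Take $V=f-f^\ast$. Then $S=N^2$, and \eqref{eq:master} gives \eqref{eq:main1}.

\vspace{5pt}
\noindent\textbf{Convex case:} Take $V(y)=\frac L2\|y-x^\ast\|_2^2$. Condition \eqref{eq:V} is then the standard inequality $\|\nabla f(y)\|_2^2\leq L\langle\nabla f(y),y-x^\ast\rangle$ for $L$-smooth convex functions \cite[Theorem~2.1.5]{nesterov}.\footnote{With $q=\nabla f(y)$, we have $f(y)+\langle q,x^\ast-y\rangle+\|q\|_2^2/L\leq f(x^\ast+q/L)\leq f^\ast+\|q\|_2^2/(2L)\leq f(y)$. The three steps use convexity, smoothness at $x^\ast$, and $f^\ast\leq f(y-q/L)\leq f(y)-\|q\|_2^2/(2L)$.} By convexity,
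\[
\E[f(\bar x)-f^\ast]\leq\frac1T\sum_{t=1}^T\E[f(x(t))-f^\ast]\leq\ip{x-x^\ast}{\nabla f(x)}=\frac SL,
\]
and \eqref{eq:master} gives \eqref{eq:main2}. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Lemma~\ref{lem:memory} and \eqref{eq:descent} do not use centering. Let $M\coloneqq\rms{\nabla V(x)}$, and note that $M\geq N$ by \eqref{eq:V}. Without centering, the right side of \eqref{eq:absorb} gains the two cross terms
\[
-\ip{\nabla V(\tilde x)}{u}+\tau\ip{g}{u}
\leq s\big(M+L\rms{e}\big)+\tau s(N+G)
\leq\frac32sM+\tau s(G+B),
\]
where we used Lemma~\ref{lem:memory} and $\frac72\tau N\leq\frac12M$. Put $R\coloneqq\tau(2LV(x(1))+G^2)+3\tau^2D$. Then $\tau^2(G+B)^2\leq2\tau^2G^2+2\tau^2B^2\leq R$, and the step from \eqref{eq:absorb} to \eqref{eq:master} now yields
\[
S\leq R+\tau s^2+3sM+2\tau s(G+B)\leq\big(\sqrt R+s\big)^2+3sM .
\]
For $V=f-f^\ast$ we have $S=N^2$, $M=N$ and $R=R_1$. Since $N^2\leq\alpha^2+\beta N$ implies $N\leq\alpha+\beta$ for $\alpha,\beta\geq0$, we get $N\leq\sqrt{R_1}+4s$. For $V(y)=\frac L2\|y-x^\ast\|_2^2$ we have $M=L\rms{x-x^\ast}$ and $R=LR_2$, and dividing by $L$ gives the convex bound. \qed

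\end{document}
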